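# Well-Conditioned Formulations of Polynomial Size for Bounded Mixed-Binary Linear Sets and Bilevel Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithms for bilevel mixed-integer problems depend on tolerances, penalty parameters and big-M constants whose safe values can be exponentially small or large, even after rescaling. We show that additional continuous variables remove this dependence. Every mixed-binary linear set with rational data and continuous variables in $[0,1]$ has a polynomial-size formulation with the same binary variables, coefficients in $\{0,\pm1\}$, and the following error bound. If the total violation of the equations and of integrality is $\tau<1$, then the rounded binary part is feasible, and the continuous part is within $\tau$ of an exactly feasible completion. The formulation is computable in polynomial time, although the degree is too large for practical use. For bounded mixed-binary bilevel problems whose follower constraints are linear and free of continuous leader variables, it makes the approximative projection test exact. It also bounds the follower's dual variables by the Lipschitz constant and range of a concave follower objective. The results extend to convex quadratic and semidefinite constraints under a quantitative Slater condition.

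**Keywords** Bilevel Optimization · Mixed-Integer Programming · Error Bound · Big-M · Extended Formulation

**Mathematics Subject Classification (2020)** 90C11 · 90C31 · 90C60 · 91A65

## 1 Introduction

In a bilevel problem a *leader* decides first, knowing that a *follower* will respond optimally. We consider optimistic problems with discrete and continuous decisions on both levels:

$$
\begin{aligned}
\max\quad & F(x^u,y^u,x^l,y^l)\\
\text{s.t.}\quad & G(x^u,y^u,x^l,y^l)\le 0,\qquad x^u\in[0,1]^{m_R},\ y^u\in\{0,1\}^{m_Z},\\
& (x^l,y^l)\in\operatorname*{argmax}_{\tilde x\in[0,1]^{n_R},\ \tilde y\in\{0,1\}^{n_Z}}\{f(x^u,y^u,\tilde x,\tilde y): g(x^u,y^u,\tilde x,\tilde y)\le 0\}.
\end{aligned}\tag{1.1}
$$

Projection-based algorithms fix an integer response $y^l$, test whether the leader's decision leaves it available, and dualize the remaining continuous problem. Merkert, Orlinskaya and Weninger [19] showed that the $\varepsilon$-test of Yue et al. [27] can fail merely because one row is scaled badly. Their exact replacement handles boundary cases by no-good cuts, of which some instances need thousands. They point to two possible improvements, a safe perturbation of the follower and good bounds on its dual variables, and expect both to require knowledge of the application.

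These difficulties have a common cause. A point may almost satisfy the constraints and still be far from every feasible point. We ask whether this is a property of the problem or only of its formulation.

### 1.1 Contribution

For bounded mixed-binary linear constraints, we show that it is a property of the formulation. For $y\in\{0,1\}^m$, let $P_y\subseteq[0,1]^d$ be a polytope whose rational description can be computed from $y$ in polynomial time. In Theorem 3.6 we construct, in polynomial time, a single system $Ay+Bx+Cz=b$, $z\ge0$, with entries in $\{0,\pm1\}$. It describes all the polytopes $P_y$, and it satisfies

$$
\operatorname{dist}_\infty(x,P_{\bar y})\ \le\ \|y-\bar y\|_1+\|Ay+Bx+Cz-b\|_1
\tag{1.2}
$$

for every binary $\bar y$, all real $y,x$, and all $z\ge0$. The left-hand side is read as $1$ if $P_{\bar y}$ is empty. The new variables are continuous and can be confined to $[0,1]$. The factor $1$ in front of $\|y-\bar y\|_1$ is best possible.

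This has three consequences for (1.1) with rational data.

1. Suppose that the follower constraints are linear and do not contain $x^u$. After reformulation, the projection test of [27] is exact for every $\varepsilon\in(0,1]$. If $f$ is concave in $x^l$, and $\Lambda$ bounds its Lipschitz constant and its range, then $\Lambda$ is a valid bound on the multipliers for every leader decision. The projection test and the no-good cuts can then be dropped altogether (Theorem 4.1).

2. Suppose that the follower is continuous, all constraints are linear, and $f$ is quadratic and concave in $x^l$. Then the bilevel feasible set has a mixed-binary linear formulation that satisfies (1.2). It uses the usual one binary variable per follower inequality and no big-M (Theorem 4.2).

3. Suppose that the problem is linear and $x^u$ does not enter the follower's problem. Then there is an equivalent bilevel problem, with $n_Z$ further binary variables, in which nearly bilevel feasible points are close to exactly bilevel feasible ones (Theorem 4.3).

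The main theorem and the first consequence extend to convex quadratic and semidefinite constraints that have an exponentially small Slater margin whenever they are feasible (Theorem 5.1).

The results are structural. Our size bound is a polynomial of degree above 100, and we make no computational claims.

### 1.2 Paper Structure

Section 1.3 reviews earlier work. Section 2 states the assumptions and shows why simpler repairs fail. Section 3 gives the construction and ends with the proof of the main theorem. Section 4 derives the bilevel results, Section 5 treats nonlinear constraints, and Section 6 concludes.

### 1.3 Existing Literature

Heuristic big-M values can cut off bilevel optima [21], and verifying a given value is hard [16]. Buchheim [4] computes valid values in polynomial time, but their magnitude is exponential. The column-and-constraint generation scheme of Zeng and An [28] needs either relatively complete response or a sufficiently large penalty. The projection tests of [19,27] were designed to avoid this requirement.

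General nonlinear methods such as [20] return $\varepsilon$-feasible points. Beck et al. [3] show that such points can be arbitrarily wrong for nonconvex followers, and that linear problems behave better. However, the constants in error bounds of Hoffman type [11] are exponential in general. All these results concern a given formulation.

A single polytope can be made well-conditioned by a change of coordinates. Section 3.1 is a version of this standard idea, cf. [10,24]. The difficulty is to treat $2^m$ polytopes with one small system.

For sets of binary points, a Boolean circuit gives a linear formulation of linear size [13,26], but errors can double at every gate. Boolean *formulas* give formulations that imply all no-good cuts, by work of Hrubeš [12], Göös, Jain and Watson [9], and Fiorini, Huynh and Weltge [7]. These are the closest polyhedral results in the literature. They do not treat continuous variables, and linear feasibility is not expected to have small formulas.

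Our construction uses local marginals in the sense of Sherali and Adams [25], disjunctive copies [2], product linearization [18], and the flow formulation of parity [5]. The idea of controlling errors by conditioning on a random test comes from the no-signaling proofs of Kalai, Raz and Rothblum [15]. These proofs yield linear programs of quasi-polynomial size [14]; see also [8] for the randomized verification of circuits. The backup mechanism in our test is inspired by search with lies [23] and noisy binary search [6].

## 2 General Setting and Well-Conditioned Formulations

Throughout, $L$ is the encoding length, and $\operatorname{dist}$ refers to the maximum norm. The bilevel results use some or all of the following assumptions.

**Assumption 1** *All integer variables are binary, and all continuous variables lie in $[0,1]$.*

Bounded problems can be brought into this form by scaling and binary expansion. Distances are then relative to the variable ranges. Proposition 2.5 shows that the expansion cannot be avoided.

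**Assumption 2** *For fixed binary variables, $g$ is affine in the continuous variables. Its coefficients are rational and can be computed from the binary variables in time polynomial in $L$.*

This permits products of binary and continuous variables, as well as nonlinear dependence on the binary variables.

**Assumption 3** *The function $g$ does not depend on $x^u$.*

This is Assumption 4 of [19]. The construction itself does not refer to the two levels.

**Definition 2.1** Let $m,d\ge1$. A *polytope family of size $L\ge m+d$* consists of possibly empty polytopes $P_y\subseteq[0,1]^d$, $y\in\{0,1\}^m$, and a Boolean circuit of size at most $L$. On input $y$, the circuit outputs a rational system of linear inequalities whose solution set projects onto $P_y$.

Put $\delta(x,P)=\operatorname{dist}(x,P)$ for $P\ne\emptyset$, and $\delta(x,\emptyset)=1$.

**Definition 2.2** A system $Ay+Bx+Cz=b$, $z\ge0$, with all entries in $\{0,\pm1\}$ is a *well-conditioned formulation* of the family if it has two properties.

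- **(W1)** For every binary $y$ and every $x\in P_y$, it has a solution $z$ with entries in $[0,1]$.
- **(W2)** For all $y\in\mathbb R^m$, $x\in\mathbb R^d$, $z\ge0$ and $\bar y\in\{0,1\}^m$,
$$\delta(x,P_{\bar y})\le\|y-\bar y\|_1+\|Ay+Bx+Cz-b\|_1 .$$

We call the right-hand side the *error* of $(y,x,z)$ at $\bar y$.

Suppose the system has at most $N$ rows and $N$ columns, and a solver violates each equation, sign constraint and integrality condition by at most $\varepsilon$. After replacing $z$ by its positive part, the error at the rounded point is at most $N(N+2)\varepsilon$. Thus an inverse-polynomial tolerance is safe when $N$ is polynomial.

Property (W2) also describes the strength of the linear relaxation. The relaxation satisfies the no-good cut $\|y-\bar y\|_1\ge1$ for every infeasible $\bar y$. For every feasible $\bar y$ and every objective $c$, it satisfies the cut

$$c^\top x\le\max_{x'\in P_{\bar y}}c^\top x'+\|c\|_1\|y-\bar y\|_1,$$

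which is of the kind used in the integer L-shaped method [17]. The family $P_0=\{0\}$, $P_1=\{1\}$ shows that the factor in front of $\|y-\bar y\|_1$ cannot be decreased.

### 2.1 Projection Test and Optimality Packages in the Literature

Under Assumption 3, write $y=(y^u,y^l)$ and let $P_y$ be the set of feasible $x^l$. Let $\theta(x^u,y^u,y^l)$ be the maximum of $f$ over $P_y$, with value $-\infty$ if $P_y=\emptyset$. For each generated response $y^{l,k}$, the master problems of [19,27] impose

$$
\big[P_{(y^u,y^{l,k})}\ne\emptyset\big]\ \Longrightarrow\ \big[f(x^u,y^u,x^l,y^l)\ge\theta(x^u,y^u,y^{l,k})\big].\tag{2.1}
$$

The left-hand side is the *projection test*, and the right-hand side is the *optimality package*. In [27], the test minimizes the total violation of the follower constraints and activates the package if the minimum is below $\varepsilon$.

### 2.2 Why Simpler Repairs Fail

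*Example 2.3 (Rescaling)* Consider $x\in[0,1]$ with

$$x\le\sum_{i=1}^m2^{m-i}y_i-(2^{m-1}-1).$$

At $\bar y=(0,1,\dots,1)$ we have $P_{\bar y}=\{0\}$. Raising $y_1$ to $2^{1-m}$ already allows $x=1$. Take any linear system with coefficients in $[-1,1]$ that projects onto the same relaxation. Then $(\bar y,1)$ extends to a point that violates each row by at most $2^{1-m}$. By weak duality, multipliers that prove $x\le0$ at $\bar y$ have $\ell_1$-norm at least $2^{m-1}$.

So the relaxation itself has to change. Every point of the convex hull of the mixed-binary set satisfies $\delta(x,P_{\bar y})\le\|y-\bar y\|_1$, because it puts weight at most $\|y-\bar y\|_1$ on binary points other than $\bar y$. But the convex hull can require superpolynomial size, even for one knapsack constraint [22].

*Example 2.4 (Computing inside the model)* One could compute suitably scaled data from $y$ by a circuit and linearize each gate. Let $w_0=y_1$, $w_0'=y_2$ and $w_{t+1}=w_{t+1}'=w_t\vee w_t'$. For $y_1=y_2=2^{-T}$, the values $w_t=w_t'=2^{t-T}$ lie in the convex hull of every gate. Hence $w_T=1$, although the output at the rounded input is $0$.

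Declaring the wires binary is not an option for a follower, since the new variables have to be dualized together with $x^l$.

Finally, general integer variables with large ranges must be expanded.

**Proposition 2.5** *For a positive integer $R$, let $X=\{(0,0),(R,R+1)\}$, the set of integer points of a segment. Consider a convex formulation of $X$ with $k$ integer variables, including $y_1,y_2$. If $Q$ is a positive integer with $Q^k<R$, then its relaxation contains a point with $y_1\in\{1,\dots,R-1\}$ at which all $k$ variables are within $1/Q$ of integers.*

*Proof* Lift the two points of $X$, and let $w\in\mathbb Z^k$ be the difference of their integer parts. By Dirichlet's theorem, there is an integer $1\le q\le Q^k$ such that $qw/R$ is within $1/Q$ of $\mathbb Z^k$. Take the convex combination of the two lifts with weight $q/R$ on the second. $\square$

Thus an integrality tolerance of $1/Q$ forces at least $\log R/\log Q$ integer variables.

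## 3 Construction of a Well-Conditioned Formulation

We follow the plan of Example 2.4, but protect the circuit against the growth of errors. Section 3.1 defines the data that the circuit computes. Section 3.2 introduces short fingerprints of its wire values, and shows that a correct fingerprint almost excludes a wrong wire. Section 3.3 makes one copy of the continuous variables for each fingerprint value.

We may assume that $P_y$ is described without auxiliary variables. Indeed, the describing polyhedron is the sum of a cone and of the convex hull of points of polynomial encoding length. The cone projects to zero because $P_y$ is bounded. So we may bound the auxiliary variables by $2^{\mathrm{poly}(L)}$ in absolute value, scale them to $[0,1]$, and count them as part of $x$. Projecting them out at the end preserves (W1) and (W2).

### 3.1 A Normal Form for One Polytope

Put $R=2(d+1)^2$ and $\Gamma=4(dR+1)$.

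**Lemma 3.1** *Given a nonempty rational polytope $P\subseteq[0,1]^d$, one can compute in polynomial time a matrix $M$ with dyadic entries in $(-1,1)$ such that:*

*(a) for every $x\in P$, there is a vector $v$ with entries in $[0,1]$ and $M(x,v,1)=0$;*

*(b) for all $x\in\mathbb R^d$, $v\ge0$ and $\lambda\ge0$, we have $\operatorname{dist}(x,\lambda P)\le\Gamma\|M(x,v,\lambda)\|_1$.*

*Proof* We use the following result [10, Theorem 4.6.1]. Let a convex body in $\mathbb R^k$ be given by a separation oracle, with known inner and outer radii. Then one can compute in oracle-polynomial time a rational inscribed ellipsoid whose dilation by $\sqrt k(k+1)$ about its center contains the body.

Apply this in rational coordinates on the affine hull of $P$. Factor the matrix of the ellipsoid as $UDU^\top$ with rational $U$ and diagonal $D$. Multiply column $j$ of $U$ by a power of two in $(\sqrt{D_{jj}}/2,\sqrt{D_{jj}}]$. Returning to $\mathbb R^d$ and padding with zero columns gives a rational point $c$ and a matrix $E=(e_1,\dots,e_d)$ with

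$$c\pm e_j\in P\quad(j=1,\dots,d),\qquad P\subseteq c+E[-R,R]^d.\tag{3.1}$$

If $P$ is a single point, take $E=0$.

Write the inequalities of $P$, including the bounds, as $s_i(x)\ge0$. If $s_i(c)=0$, then $s_i(c+E\xi)=0$ for all $\xi$ by (3.1), and we discard $i$. Otherwise $s_i(c+E\xi)/s_i(c)=1+\alpha_i^\top\xi$, and (3.1) gives $\|\alpha_i\|_\infty\le1$. With $v=(\xi^+,\xi^-,\sigma)$ and the abbreviation $\xi=R(\xi^+-\xi^-)$, consider

$$x=c+E\xi,\qquad 1+\alpha_i^\top\xi=(dR+1)\sigma_i\quad\text{for all remaining }i.\tag{3.2}$$

All coefficients are at most $dR+1$ in absolute value. Every $x\in P$ has a solution $v$ with entries in $[0,1]$.

Suppose that $v\ge0$ and that (3.2) has total residual $r$. Then $1+\alpha_i^\top\xi\ge-r$, so $x'=c+E\xi/(1+r)$ lies in $P$. Since $c+E\xi=x'+r(x'-c)$, we obtain $\|x-x'\|_\infty\le2r$.

Let $Q$ be a common denominator of the coefficients, and choose $\beta$ with $Q(dR+1)<2^\beta\le2Q(dR+1)$. Multiplying (3.2) by $Q/2^\beta$ gives $M$. This proves (a), and (b) for $\lambda=1$. The case $\lambda>0$ follows by scaling, and $\lambda=0$ follows by continuity. $\square$

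Apply the lemma to $P_y$ and write the result as $M_y=M_y^+-M_y^-$, with nonnegative parts. Put $M_y=0$ if $P_y=\emptyset$. By padding, all these matrices have the same format and the same number $\beta$ of binary digits.

Since $M_y$ is computable in polynomial time, we can construct a circuit with $T=L^{O(1)}$ wires $u_1,\dots,u_T$ as follows.

- The first $m$ wires carry $y$.
- Every later wire is a Boolean function of two earlier ones.
- Every binary digit of $M_y^\pm$ has its own wire.
- The last wire satisfies $u_T=1$ if and only if $P_y\ne\emptyset$.

### 3.2 Fingerprints and Local Marginals

Let $\mathbb F$ be the field with 17 elements, and put

$$n=\max\{2,\lceil\log_2T\rceil\},\qquad s=2n+\lceil\log_2(10\Gamma T)\rceil,\qquad\eta=4^n2^{-s}\le\frac1{10\Gamma T}.$$

Give the wires distinct names $\langle i\rangle\in\{0,1\}^n$. A *seed* is a sequence $a=(a_1,\dots,a_s)$ with $a_r\in\mathbb F^4$. The four coordinates of $a_r$ are indexed by the words $w\in\{0,1\}^2$. We write $a_{\le r}$ for $(a_1,\dots,a_r)$, and $\mathbb E_a$ for the average over all seeds.

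For $m\le t\le T$, we define elements $W(t,a_{\le r},p)\in\mathbb F$ indexed by binary words $p$. For $r=0$, put

$$W(t,(),\langle i\rangle)=u_i\qquad(i\le t),\tag{3.3}$$

and let all other entries be zero. The entry at the empty word is always zero. For every word $q$, put

$$
\begin{aligned}
W(t,a_{\le r+1},0q)&=\sum_{w\in\{0,1\}^2}a_{r+1,w}\,W(t,a_{\le r},qw),\\
W(t,a_{\le r+1},1q)&=W(t,a_{\le r},q).
\end{aligned}\tag{3.4}
$$

The first line compresses four entries into one with a shorter name. The second line keeps a backup of each entry under a longer name. The *fingerprint* of the first $t$ wires consists of the entries at the one-letter word $0$:

$$h(t,a)=\big(W(t,a_{\le r},0)\big)_{r=1}^s\in\mathbb F^s.$$

By linearity, $h(t,a)=\sum_{i\le t}u_i\gamma_{a,i}$ with vectors $\gamma_{a,i}\in\mathbb F^s$ that do not depend on $t$. They can be computed in polynomial time, since entries with names longer than $n+s$ vanish. In particular,

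$$h(t,a)=h(t-1,a)+u_t\gamma_{a,t}\qquad(t>m).\tag{3.5}$$

From now on we regard $u_i$ and $W(t,a_{\le r},p)$ as formal *cells* with values in $\mathbb F$. Seeds with the same first $r$ components share the cells $W(t,a_{\le r},p)$. The *rules* are (3.3)–(3.5), the conditions $u_i\in\{0,1\}$, the gate relations, and $u_T=1$. An assignment to a set of cells is *legal* if it satisfies every rule whose cells all belong to the set.

A *route* of length $r\le s$ for wire $i$ is a sequence $\mathbf p=(p_0,\dots,p_r)$ of words with at least two letters each, such that

$$p_0=\langle i\rangle,\qquad p_{k+1}\in\{0q_k,\ 1p_k\}.$$

Here $q_k$ is $p_k$ without its last two letters. Given $t\ge i$ and $a$, the route has the *blocks*

$$B_k=\{W(t,a_{\le k},q_kw):w\in\{0,1\}^2\},\qquad k=0,\dots,r.$$

We put $U_{\mathbf p}=\{u_i\}\cup B_0\cup\dots\cup B_r$. A set of cells is *admissible* if it is contained in one of the following sets:

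- $U_{\mathbf p}\cup h(t,a)$, for a seed $a$ and a route $\mathbf p$ for a wire $i\le t$;
- $h(t-1,a)\cup h(t,a)\cup\{u_i,u_j,u_t\}$, for a seed $a$ and a gate $t$ with inputs $i,j$.

We introduce a variable $\mu(\sigma)\ge0$ for each legal assignment $\sigma$ to an admissible set. For illegal assignments, $\mu(\sigma)$ stands for $0$. We write $\lambda$ for the variable of the empty assignment. Whenever $\sigma$ is legal on $U$ and $U\cup\{\nu\}$ is admissible with $\nu\notin U$, we impose

$$\mu(\sigma)=\sum_{c\in\mathbb F}\mu(\sigma,\nu\mapsto c).\tag{3.6}$$

For the analysis, fix a binary vector $\bar y$ and nonnegative values for all auxiliary variables. Let $\rho$ be the sum of the absolute residuals of all equations in the construction, including those introduced below.

For a function $\varphi$ of the assignments to $U$, write $\mu_U[\varphi]=\sum_\sigma\varphi(\sigma)\mu(\sigma)$. Adding cells one at a time uses each equation (3.6) at most once. Hence, for admissible sets $U\subseteq V$,

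$$|\mu_U[\varphi]-\mu_V[\varphi]|\le\rho\qquad\text{if }0\le\varphi\le1.\tag{3.7}$$

We omit $U$ when it is the set of cells that $\varphi$ refers to.

Evaluating the circuit at $\bar y$ gives every cell a *reference value*. These values satisfy all rules, except possibly $u_T=1$. The *deviation* of a cell is its assigned value minus its reference value. A cell is *wrong* if its deviation is nonzero. Let $D_i$ indicate that $u_i$ is wrong, and let $Z_{t,a}$ indicate that no cell of $h(t,a)$ is wrong. Define

$$\Phi_t=\mathbb E_a\,\mu[1-Z_{t,a}],\qquad \Psi_{i,t}=\mathbb E_a\,\mu[D_iZ_{t,a}]\quad(i\le t).$$

Thus $\Phi_t$ is the mass of wrong fingerprints, and $\Psi_{i,t}$ is the mass of undetected mistakes at wire $i$. From $D_i\le D_iZ_{t,a}+(1-Z_{t,a})$ and (3.7), we get

$$\mu[D_i]\le\Psi_{i,t}+\Phi_t+2\rho.\tag{3.8}$$

**Lemma 3.2** *Let $K=7\cdot4^n8^s$. For $m\le t\le T$ and $i\le t$, we have $\Psi_{i,t}\le2\eta\Phi_t+K\rho$.*

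*Proof* We follow a wrong cell through the rounds. For a route $\mathbf p$ of length $r$, let $J_{\mathbf p}$ indicate the following event:

- the cell $u_i$ is wrong, and
- for each $k<r$, we have $p_{k+1}=0q_k$ exactly when the inner product of $a_{k+1}$ with the deviations on $B_k$ is nonzero.

We evaluate $\mu[J_{\mathbf p}]$ on $U_{\mathbf p}$. Both $J_{\mathbf p}$ and $U_{\mathbf p}$ depend on the seed only through $a_{\le r}$.

Consider a legal assignment to $U_{\mathbf p}$ with $J_{\mathbf p}=1$. Its deviations satisfy (3.3) and (3.4) along the route. By induction, the cell named $p_k$ in $B_k$ is wrong for every $k\le r$. In particular, the vector of deviations on $B_r$ is nonzero.

For $r<s$, split $J_{\mathbf p}=J^0+J^1$ according to whether the inner product of this vector with $a_{r+1}$ is nonzero or zero. Both parts are functions on $U_{\mathbf p}$. They are the indicators of the continuations by $0q_r$ and by $1p_r$. The first continuation fails to be a route only if $0q_r$ is the word $0$.

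*Step 1: Long routes have little mass.* Let $|p|$ denote the length of a word, and put

$$S_r=\mathbb E_a\sum_{\mathbf p\text{ of length }r}4^{|p_r|}\,\mu[J_{\mathbf p}].$$

Fix $a_{\le r}$, a route, and a legal assignment to $U_{\mathbf p}$ with $J_{\mathbf p}=1$. The mass of this assignment does not depend on $a_{r+1}$. Exactly one in 17 choices of $a_{r+1}$ gives $J^1=1$. Therefore the weight $4^{|p_r|}$ is multiplied, on average, by at most $\frac14+\frac4{17}<\frac12$.

There are at most $2^{r+1}$ continued routes, each of weight at most $4^{n+r+1}$. Passing to their sets of cells by (3.7) gives

$$S_{r+1}\le\tfrac12S_r+4^n8^{r+1}\rho.$$

Since $S_0\le4^n(\mu[D_i]+\rho)$, we conclude that

$$S_s\le\eta\,\mu[D_i]+2\cdot4^n8^s\rho.$$

*Step 2: An undetected mistake needs a long route.* Fix a seed $a$, and let $Q_r$ be the sum of $\mu[J_{\mathbf p}Z_{t,a}]$ over the routes of length $r$, evaluated on $U_{\mathbf p}\cup h(t,a)$.

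If $0q_r$ is the word $0$ and $J^0=1$, then (3.4) makes coordinate $r+1$ of the fingerprint wrong. In that case $J^0Z_{t,a}=0$ on legal assignments. All other continuations are routes, so (3.7) gives $Q_r\le Q_{r+1}+2^{r+1}\rho$. Again by (3.7),

$$\mu[D_iZ_{t,a}]\le Q_0+\rho,\qquad Q_s\le\sum_{\mathbf p\text{ of length }s}\mu[J_{\mathbf p}]+2^s\rho.$$

Adding these inequalities and averaging over $a$ yields $\Psi_{i,t}\le S_s+3\cdot2^s\rho$.

The two steps and (3.8) give

$$\Psi_{i,t}\le\eta(\Psi_{i,t}+\Phi_t+2\rho)+3\cdot4^n8^s\rho.$$

The claim follows because $\eta\le\frac12$. $\square$

The next lemma replaces the factor $2^T$ of Example 2.4 by a constant.

**Lemma 3.3** *We have $\Phi_T\le\frac32(\Phi_m+3KT\rho)$.*

*Proof* Let gate $t$ have inputs $i,j$. If $u_i$, $u_j$ and $h(t-1,a)$ have their reference values, then so does $u_t$, and by (3.5) so does $h(t,a)$. Hence every legal assignment to these cells satisfies

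$$1-Z_{t,a}\le(1-Z_{t-1,a})+D_iZ_{t-1,a}+D_jZ_{t-1,a}.$$

By (3.7) and Lemma 3.2,

$$\Phi_t\le\Phi_{t-1}+\Psi_{i,t-1}+\Psi_{j,t-1}+4\rho\le(1+4\eta)\Phi_{t-1}+3K\rho.$$

Iterate this bound and use $(1+4\eta)^T\le e^{0.4}<\frac32$. $\square$

### 3.3 Linking the Binary and Continuous Variables

We build one subsystem for each parity $\ell\in\{0,1\}$ of $\sum_ty_t$. Each has its own copy of $\mu$ and (3.6), and its own vectors $\hat y\in\mathbb R^m_+$ and $\hat x\in\mathbb R^d_+$. Distinct binary vectors of equal parity differ in at least two places. This factor two will absorb the constant in Lemma 3.3.

Fix $\ell$, and put

$$\Delta=\sum_{t:\,\bar y_t=0}\hat y_t+\sum_{t:\,\bar y_t=1}(\lambda-\hat y_t).$$

**Binary variables.** For each seed $a$, form a network with layers $0,\dots,m$. Its nodes are pairs $(o,\chi)\in\{0,1\}\times\mathbb F^s$. Layer $0$ contains only $(0,0)$, and layer $m$ contains only the pairs $(\ell,\chi)$. From $(o,\chi)$ in layer $t-1$, an arc labeled $0$ leads to $(o,\chi)$ and an arc labeled $1$ leads to $(1-o,\chi+\gamma_{a,t})$, provided these nodes exist in layer $t$.

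Paths through all layers correspond to the binary vectors of parity $\ell$, and each such path ends at the fingerprint of its vector. We introduce nonnegative arc flows and impose the following equations.

- The outflow of the source is $\lambda$, and flow is conserved at inner nodes.
- The inflow of $(\ell,\chi)$ in layer $m$ is $\mu(h(m,a)\mapsto\chi)$.
- The arcs into layer $t$ with label $1$ carry total flow $\hat y_t$, and those with label $0$ carry $\lambda-\hat y_t$.

**Lemma 3.4** *If $\bar y$ has parity $\ell$, then $2\Phi_m\le\Delta+3\rho$. Otherwise $\lambda\le\Delta+2\rho$.*

*Proof* Fix $a$. The total flow on arcs whose label disagrees with $\bar y$ is at most $\Delta+\rho$. Decompose the flow into paths that start at nodes with net outflow and end at nodes with net inflow. The weight of the paths that start or end at an inner node is the absolute residual of its conservation equation.

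It follows that complete paths ending at a fingerprint other than that of $\bar y$ have weight at least $\mu[1-Z_{m,a}]-\rho$. If $\bar y$ has parity $\ell$, each of them disagrees with $\bar y$ at least twice. Averaging over $a$ gives the first claim.

Similarly, all complete paths together have weight at least $\lambda-\rho$. If $\bar y$ has the other parity, each of them disagrees with $\bar y$ at least once. $\square$

**Continuous variables.** For each seed $a$ and each $\chi\in\mathbb F^s$, introduce nonnegative vectors $x^\chi$ and $v^\chi$. We suppress $a$ in the notation. Put $\lambda^\chi=\mu(h(T,a)\mapsto\chi)$ and $\omega^\chi=(x^\chi,v^\chi,\lambda^\chi)$. We impose

$$\hat x=\sum_\chi x^\chi,\qquad x^\chi\le\lambda^\chi\mathbb 1.\tag{3.9}$$

Here and below, inequalities are written as equations with nonnegative slack variables.

For each pair $(a,\chi)$ we now linearize $M_y\omega^\chi=0$. If wire $i$ carries a digit of an entry in column $k$ of $M_y^\pm$, introduce $\psi_i,\psi_i'\ge0$ with

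$$
\begin{gathered}
\psi_i+\psi_i'=\omega_k^\chi,\\
\psi_i\le\mu(h(T,a)\mapsto\chi,\ u_i\mapsto1),\qquad
\psi_i'\le\mu(h(T,a)\mapsto\chi,\ u_i\mapsto0).
\end{gathered}\tag{3.10}
$$

For an entry with digit wires $i_1,\dots,i_\beta$, most significant first, introduce $\zeta_1,\dots,\zeta_\beta\ge0$ with

$$2\zeta_j=\psi_{i_j}+\zeta_{j+1}\quad(j=1,\dots,\beta),\qquad\zeta_{\beta+1}=0.\tag{3.11}$$

To keep the coefficients in $\{0,\pm1\}$, write $2\zeta_j$ as $\zeta_j+\zeta_j'$ and add the equation $\zeta_j'=\zeta_j$. Finally, for each matrix row, we require that the variables $\zeta_1$ of its entries in $M_y^+$ have the same sum as those of its entries in $M_y^-$.

**Lemma 3.5** *If $P_{\bar y}\ne\emptyset$, then*

$$
\operatorname{dist}(\hat x,\lambda P_{\bar y})\le\min\Big\{\lambda+3\rho,\ \ \Phi_T+\Gamma\sum_{i=1}^T\Psi_{i,T}+(\Gamma+3)\rho\Big\}.
$$

*Proof* By (3.7) and (3.9), we have $\hat x\in[0,\lambda+3\rho]^d$. This gives the first bound.

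For the second bound, fix $a$. Let $\bar\chi$ be the reference value of $h(T,a)$, and let $\bar u_i$ be that of $u_i$. In the copy for $\bar\chi$, the relations (3.10) bound $|\psi_i-\bar u_i\omega_k^{\bar\chi}|$ by $\mu[D_iZ_{T,a}]$ plus their own residuals. By (3.11), $\zeta_1$ equals $\sum_j2^{-j}\psi_{i_j}$ up to the residuals of those equations. Now add the row equations. Every wire and every equation is used at most once, with a factor of at most one. Hence

$$\|M_{\bar y}\,\omega^{\bar\chi}\|_1\le\rho+\sum_i\mu[D_iZ_{T,a}].$$

By Lemma 3.1(b), some $x^*\in P_{\bar y}$ satisfies

$$\|x^{\bar\chi}-\lambda^{\bar\chi}x^*\|_\infty\le\Gamma\rho+\Gamma\sum_i\mu[D_iZ_{T,a}].$$

Put $\phi=\sum_{\chi\ne\bar\chi}\lambda^\chi=\mu[1-Z_{T,a}]$. Then

$$
\hat x-\lambda x^*=\Big(\hat x-\sum_\chi x^\chi\Big)+\big(x^{\bar\chi}-\lambda^{\bar\chi}x^*\big)+\Big(\sum_{\chi\ne\bar\chi}x^\chi-\phi x^*\Big)+\big(\lambda^{\bar\chi}+\phi-\lambda\big)x^*.
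$$

The first and last terms have norm at most $\rho$. The third is a difference of two points of $[0,\phi+\rho]^d$. Adding the four bounds and averaging over $a$ proves the claim. $\square$

### 3.4 The Formulation, Its Size and Correctness

**Theorem 3.6** *Every polytope family of size $L$ has a well-conditioned formulation with $L^{O(1)}$ rows and columns. It can be constructed in time $L^{O(1)}$.*

*Proof* Take the two subsystems and join them by

$$y=\hat y^0+\hat y^1,\qquad x=\hat x^0+\hat x^1,\qquad 1=\lambda_0+\lambda_1.\tag{3.12}$$

Let $z$ consist of all variables other than $y$ and $x$. All coefficients are in $\{0,\pm1\}$.

*Size.* There are $17^{4s}$ seeds and fewer than $2^{s+1}$ routes per wire. Each set in the definition of admissibility has at most $5s+5$ cells, and hence at most $18^{5s+5}$ partial assignments. Each network has at most $4m\cdot17^s$ arcs, and there are $17^{5s}$ copies of the continuous variables per subsystem. Since $2^s=O(\Gamma T^3)$, all these numbers are polynomial in $L$. The variables and equations can be listed in polynomial time.

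*Property (W1).* Let $y$ be binary and $x\in P_y$. Set all variables in the subsystem of the other parity to zero. The cell values computed from $y$ satisfy every rule. In the remaining subsystem, put $\mu(\sigma)=1$ if $\sigma$ agrees with these values, and $\mu(\sigma)=0$ otherwise. In each network, send one unit along the path of $y$.

For each seed, put $(x^\chi,v^\chi)=(x,v)$ at the true fingerprint $\chi$, where $v$ comes from Lemma 3.1(a). Put $\psi_i=u_i\omega_k^\chi$ there, and set all other copies to zero. The remaining variables are then determined. All equations hold, and all values lie in $[0,1]$.

*Property (W2).* For one subsystem, let $\hat\delta=\operatorname{dist}(\hat x,\lambda P_{\bar y})$ if $P_{\bar y}\ne\emptyset$, and $\hat\delta=\lambda$ otherwise. We claim that

$$\hat\delta\le\Delta+9\Gamma TK\rho.\tag{3.13}$$

If $\bar y$ does not have parity $\ell$, then Lemmas 3.4 and 3.5 give $\hat\delta\le\lambda+3\rho\le\Delta+5\rho$.

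Suppose that $\bar y$ has parity $\ell$. If $P_{\bar y}\ne\emptyset$, then Lemmas 3.2 and 3.5 give

$$\hat\delta\le(1+2\eta\Gamma T)\Phi_T+2\Gamma TK\rho.\tag{3.14}$$

If $P_{\bar y}=\emptyset$, then the only legal value of $u_T$ is wrong. By (3.7) and (3.8),

$$\lambda\le\mu[D_T]+\rho\le\Psi_{T,T}+\Phi_T+3\rho,$$

and Lemma 3.2 again gives (3.14). Since $1+2\eta\Gamma T\le\frac65$, Lemmas 3.3 and 3.4 yield

$$\hat\delta\le\tfrac95(\Phi_m+3KT\rho)+2\Gamma TK\rho\le2\Phi_m+8\Gamma TK\rho\le\Delta+9\Gamma TK\rho.$$

This proves (3.13).

For nonempty $P_{\bar y}$, convexity gives $\lambda_0P_{\bar y}+\lambda_1P_{\bar y}=(\lambda_0+\lambda_1)P_{\bar y}$. So, whether or not $P_{\bar y}$ is empty, (3.12) implies

$$\delta(x,P_{\bar y})\le\hat\delta_0+\hat\delta_1+2\rho,\qquad\Delta_0+\Delta_1\le\|y-\bar y\|_1+m\rho.$$

Therefore $\delta(x,P_{\bar y})\le\|y-\bar y\|_1+K'\rho$ with $K'=18\Gamma TK+m+2$. The number $K'$ is polynomial in $L$. Listing every equation $K'$ times gives (W2). $\square$

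## 4 Consequences for Bilevel Problems

### 4.1 Exact Projection Test and Bounded Dual Variables

Under Assumptions 1–3, the sets $P_y$ of Section 2.1 form a polytope family of polynomial size. We replace the follower constraints by its well-conditioned formulation

$$Ay+Bx^l+Cz=b,\qquad(x^l,z)\in\mathcal B,\tag{4.1}$$

where $\mathcal B$ is the unit cube. This changes neither the follower's integer variables nor its possible responses $(x^l,y^l)$.

**Theorem 4.1** *Let Assumptions 1–3 hold.*

*(a) For binary $y$, the minimum total violation of the equations (4.1) is $0$ if $P_y\ne\emptyset$, and at least $1$ otherwise. Thus the approximative projection test is exact for every $\varepsilon\in(0,1]$.*

*Suppose further that, for every leader decision, $f$ is $\Lambda$-Lipschitz in $x^l$ in the maximum norm and varies by at most $\Lambda$ over $[0,1]^{n_R}\times\{0,1\}^{n_Z}$. Put*

$$\tilde\theta(x^u,y^u,y^l)=\max_{(x^l,z)\in\mathcal B}\ f(x^u,y^u,x^l,y^l)-\Lambda\|Ay+Bx^l+Cz-b\|_1.$$

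*(b) The implication (2.1) is equivalent to the unconditional inequality*

$$f(x^u,y^u,x^l,y^l)\ge\tilde\theta(x^u,y^u,y^{l,k}).$$

*(c) If $f$ is concave in $x^l$ and $P_y\ne\emptyset$, then the equations (4.1) have optimal Lagrange multipliers $\pi$ with $\|\pi\|_\infty\le\Lambda$.*

*Proof* Part (a) follows from (W1) and (W2).

If $P_y\ne\emptyset$, then by (W2) the penalty is at least the loss in $f$ caused by moving $x^l$ to a nearest point of $P_y$. Hence $\tilde\theta\le\theta$, and (W1) gives equality. If $P_y=\emptyset$, the penalty is at least $\Lambda$. Then $\tilde\theta$ is at most the smallest value of $f$ for this leader decision, and the inequality in (b) is redundant. This proves (b).

For (c), the minimax theorem gives

$$\tilde\theta=\min_{\|\pi\|_\infty\le\Lambda}\ \max_{(x^l,z)\in\mathcal B}\ f+\pi^\top(b-Ay-Bx^l-Cz).\tag{4.2}$$

Since $\tilde\theta=\theta$, every minimizer is an optimal multiplier. $\square$

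For example, let $f=f_R^\top x^l+f_0$, where $f_R$ and $f_0$ may depend on $(x^u,y^u,y^l)$. This includes products of upper- and lower-level variables. Write $y^k=(y^u,y^{l,k})$. By (4.2), the implication (2.1) holds exactly when there are $\pi,\alpha,\alpha'$ with

$$
\begin{gathered}
f(x^u,y^u,x^l,y^l)\ge f_0(x^u,y^k)+\pi^\top(b-Ay^k)+\mathbb 1^\top\alpha+\mathbb 1^\top\alpha',\\
B^\top\pi+\alpha\ge f_R(x^u,y^k),\qquad C^\top\pi+\alpha'\ge0,\qquad\alpha,\alpha'\ge0,\qquad\|\pi\|_\infty\le\Lambda.
\end{gathered}
$$

The products of $\pi$ and $y^u$ are linearized with the bound $\Lambda$, which does not depend on $g$. The package needs no indicator variable and no no-good cut.

### 4.2 Continuous Followers without Big-M

Assumption 3 is not needed for the next result.

**Theorem 4.2** *Let Assumption 1 hold with $n_Z=0$. For fixed $y^u$, let $G$ and $g$ be affine, and let $f$ be quadratic in $(x^u,x^l)$ and concave in $x^l$. Assume that the coefficients are rational and computable in polynomial time.*

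*Then one can construct in polynomial time a mixed-binary linear formulation of the bilevel feasible set with coefficients in $\{0,\pm1\}$. Its binary variables are $y^u$ and one variable per follower inequality, including bounds. If a point has error $\tau<1$, then its part $(x^u,x^l)$ is within $\tau$ of a point that is bilevel feasible together with the rounded $y^u$.*

*Proof* Let a binary vector $\iota$ select a set of follower inequalities. Consider the constraints of both levels together with the follower's KKT conditions. Require the selected inequalities to be tight and the other multipliers to vanish. For fixed $(y^u,\iota)$, this is a rational linear system. Let $P_{(y^u,\iota)}$ be the projection of its solution set onto $(x^u,x^l)$.

The KKT conditions are necessary and sufficient, since the follower maximizes a concave function over a polytope. Hence the union of $P_{(y^u,\iota)}$ over $\iota$ is the bilevel feasible set for the given $y^u$. Apply Theorem 3.6. $\square$

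### 4.3 An Error Bound for Mixed-Binary Followers

Let Assumptions 1–3 hold, let $G$ and $f$ also have the property in Assumption 2, and suppose that $f$ does not depend on $x^u$. Then $\theta(y^u,y^l)$ is computable in polynomial time. With $x=(x^u,x^l)$ and $\tilde y\in\{0,1\}^{n_Z}$, define two polytope families:

$$
\begin{aligned}
P^1_y&=\{x\in[0,1]^{m_R+n_R}:G\le0,\ g\le0,\ f\ge\theta(y^u,y^l)\},\\
P^2_{(y,\tilde y)}&=\begin{cases}\{1\}&\text{if }\theta(y^u,\tilde y)>\theta(y^u,y^l),\\ \{0\}&\text{otherwise.}\end{cases}
\end{aligned}
$$

We form a new bilevel problem. The leader proposes $(y,x)$ and maximizes $F$, subject to the formulation of $P^1$. The follower looks for a better response: it chooses $\tilde y$ and maximizes $w$, subject to the formulation of $w\in P^2_{(y,\tilde y)}$. The leader has the further constraint $w\le0$.

**Theorem 4.3** *Under these assumptions, the new problem can be constructed in polynomial time and has the following properties.*

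*(a) Its bilevel feasible set projects onto that of (1.1). At a bilevel feasible point, every follower solution with error at most $\tau$ has $w\le\tau$.*

*(b) Let $\tau<\frac12$. Suppose that the leader's point has error at most $\tau$ at $\bar y$, that $w\le\tau$, and that $w$ is at least the follower's optimal value at $\bar y$ minus $\tau$. Then some $x'$ with $\|x-x'\|_\infty\le\tau$ makes $(x',\bar y)$ bilevel feasible for (1.1).*

*Proof* A point $(x,y)$ is bilevel feasible for (1.1) exactly when $x\in P^1_y$ and $P^2_{(y,\tilde y)}=\{0\}$ for every $\tilde y$. Together with (W1) and (W2), this gives (a).

In (b), the follower's optimal value at $\bar y$ lies in $\{0,1\}$ and is at most $2\tau<1$. It is therefore $0$, so all points of $P^1_{\bar y}$ are bilevel feasible. By (W2), this polytope is nonempty and within distance $\tau$ of $x$. $\square$

## 5 Extension for Nonlinear Follower

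We now add a linear matrix inequality $\Sigma_y(x)\succeq0$ to the linear description of $P_y\subseteq[0,1]^d$. The circuit of size $L$ also outputs the rational coefficients of $\Sigma_y$.

**Assumption 4** *Every nonempty $P_y$ contains a point with $\Sigma_y(x)\succeq2^{-L}I$.*

This is a quantitative form of the Slater condition in [19]. It asks for no margin in the linear constraints, and for nothing when $P_y$ is empty. By Schur complements, and after a polynomial increase of $L$, it covers convex quadratic constraints that can be satisfied with slack $2^{-L}$.

**Theorem 5.1** *Under Assumption 4, Theorem 3.6 holds for these sets if $z\ge0$ is supplemented by polynomially many constraints $V^+-V^-\succeq0$. Here $V^\pm$ are symmetric matrices of variables from $z$, of the same order as $\Sigma_y$. Theorem 4.1 holds for followers with such feasible sets if these constraints are included in $\mathcal B$.*

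*Proof* We extend Lemma 3.1. Let $\Pi$ be the polytope given by the linear constraints. If $P_y\ne\emptyset$, then shrinking $\Pi$ by a factor $2^{-\mathrm{poly}(L)}$ towards the point from Assumption 4 gives a subset of $P_y$. So $P_y$ has inner radius $2^{-\mathrm{poly}(L)}$ in the affine hull of $\Pi$. Symmetric Gaussian elimination provides a separation oracle.

Hence we can compute (3.1) as before. We can also decide emptiness, by running the same algorithm for its polynomial time bound and testing whether it returns a center in $P_y$.

By (3.1), $c$ lies in the relative interior of $P_y$, so $\Sigma_y(c)\succ0$. Compute an invertible rational matrix $S$ such that $\Theta=S\Sigma_y(c)S^\top$ is diagonal with entries in $[1,4]$. Write

$$S\,\Sigma_y(c+E\xi)\,S^\top=\Theta+\sum_j\xi_jN_j.$$

Since $\Theta\pm N_j\succeq0$, the entries of $N_j$ are at most $4$ in absolute value. Append $V^\pm$ to $v$, and add to (3.2) the constraints

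$$\Theta+\sum_j\xi_jN_j=4(dR+1)(V^+-V^-),\qquad V^+-V^-\succeq0.$$

Every point of $P_y$ has a solution with entries in $[0,1]$. If the equations have total residual $r$, then the left-hand side is at least $-rI$, and hence at least $-r\Theta$, in the semidefinite order. So $c+E\xi/(1+r)$ again lies in $P_y$. Lemma 3.1 follows with $4\Gamma$ in place of $\Gamma$, for all $v$ in a cone that does not depend on $y$.

We impose this cone on every copy $v^\chi$. The rest of Section 3 uses only Lemma 3.1 and the convexity of $P_y$. The proof of Theorem 4.1 uses only (W1), (W2), and the fact that $\mathcal B$ is compact and convex. $\square$

*Remark 5.2* Replacing Assumption 4 by the plain Slater condition would put the sum-of-square-roots problem [1] in polynomial time. Let $a_1,\dots,a_d$ and $k$ be positive integers, where not all $a_i$ are squares, so that $\sum_i\sqrt{a_i}\ne k$. The system $x_i^2\le a_i$, $\sum_ix_i\ge k$ satisfies Slater's condition whenever it is feasible, and it can be scaled to the unit cube. Given a formulation as in Theorem 5.1, the ellipsoid method would distinguish minimum violation $0$ from minimum violation at least $1$.

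## 6 Conclusions

For bounded mixed-binary linear sets with rational data, exponentially small safe tolerances and exponentially large multipliers can always be removed by a polynomial-size reformulation that adds only continuous variables. The resulting system satisfies the same distance bound as the convex hull, and it keeps this bound up to the violation of its equations.

For the projection-based algorithms of [19,27] under Assumptions 1–3, this gives a safe $\varepsilon$ without problem-specific knowledge. For concave Lipschitz follower objectives it also gives dual bounds. The same holds for convex quadratic and semidefinite followers under Assumption 4.

The main open question is the degree of the polynomial. For knapsack or network followers, a direct construction that avoids the general circuit might be small enough to use in a solver.
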